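# Simultaneous Statistical Inference for Policy Evaluation from Online Data: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

With offline data, simultaneous confidence regions (SCRs) for a value function need a critical value of only logarithmic size. This work determines the critical value when the data are logged by an adaptive algorithm. For a finite Markov decision process with $K$ state-action pairs, its optimal order is exactly $(K\log K)^{1/4}$, in units of the Wald standard error at the realized visit counts. The usual estimator needs at least order $K^{1/2}$. We attain the fourth root by soft-thresholding the increments of running temporal-difference averages. The resulting SCR is valid in finite samples, at any stopping time after a burn-in, and without knowledge of the logging algorithm. The matching lower bound applies to all estimators, including those that know the algorithm. We further show that clipping the action probabilities does not remove the polynomial cost, and that function approximation can raise it to $K^{1/2}$.

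## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data generated by other policies. When the result guides decisions for many patients or customers, each in a different state, the statement of uncertainty has to hold at all those states at once. Luo, Fan & Wu (2025) introduced SCRs for this purpose. Their region is an estimate plus or minus a critical value times a standard error, and the critical value grows like the square root of a logarithm.

Their data come from one fixed behavior policy. Logs in mobile health, recommendation and adaptive trials often come from a system that learns while it acts, so the number of times an action is tried depends on its past outcomes. Luo et al. (2025) leave this online setting open. The standard error can still be computed there, but it need not measure the error. Existing guarantees for arbitrary algorithms can be $\sqrt K$ times larger. This raises the following question:

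*How many standard errors wide must a confidence region be when the data are collected online?*

For finite models, the answer is of order $(K\log K)^{1/4}$. A simple example suggests why. Suppose we want the sum of $K$ means, and each has been sampled once. An algorithm abandons $k$ of them that were lucky and samples the rest heavily. The standard error is about $\sqrt k$, while the selection bias is about $k$. Keeping only the first samples removes the bias, at the cost of an error $\sqrt K$. The ratio $\min(k,\sqrt K)/\sqrt k$ peaks at $K^{1/4}$. We prove that no algorithm can do more harm than this, up to the logarithm, and that knowing the algorithm does not undo the harm.

### 1.1 Related work

Earlier results fall into three groups.

(i) *Fixed behavior policies.* Shi et al. (2021) and Kallus & Uehara (2022) construct pointwise intervals, and Chen & Qi (2022) obtain uniform rates. Luo et al. (2025) give SCRs, and Su et al. (2026) study a model-based bootstrap for controlled Markov chains.

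(ii) *Asymptotics for adaptive designs.* Adaptive sampling biases sample means (Nie et al. 2018). Normality holds if the design stabilizes (Lai & Wei 1982). It can also be restored by reweighting or debiasing under exploration conditions (Deshpande et al. 2018, Hadad et al. 2021, Zhang et al. 2021).

(iii) *Bounds for arbitrary algorithms.* Self-normalized inequalities cost the square root of the dimension (Abbasi-Yadkori et al. 2011). Madhow et al. (2023), the closest work to our upper bound, treat tabular OPE from adaptive data by summing the errors of the individual state-action pairs. Kueffner et al. (2026) propagate a confidence sequence for each pair through the model. A sum of $K$ errors can be $\sqrt K$ times the Wald standard error.

For regression with general covariates, lower bounds of Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) show that a square root of the dimension can really be lost. They use the freedom to choose covariate directions. In a finite model the algorithm chooses only how often each pair is sampled, and this changes the exponent.

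Our proofs borrow two devices. Soft thresholding is due to Donoho & Johnstone (1994), and the role of $k=\sqrt K$ is familiar from sparse functional estimation (Collier et al. 2017). The lower bound adapts random coding with a likelihood-ratio stopping rule (Polyanskiy et al. 2011).

### 1.2 Contributions

1. We construct a finite-sample SCR with critical value of order $(K\log K)^{1/4}$ that is valid under every logging algorithm (Theorem 3.1).
2. We prove that this order is optimal. More generally, when visit counts may exceed a fixed plan by a factor $\Lambda$, the optimal order is $\min\{(\Lambda\log K)^{1/2},(K\log K)^{1/4}\}$ (Theorem 3.2).
3. We show that a fourth root is needed even for a single state, near every model in which the target actions can be sampled on demand (Theorem 3.3). In the same models the usual estimator needs a square root (Proposition 3.4).
4. We show that the fourth root survives, up to a logarithm, when all action probabilities are at least $1/16$. Under state aggregation, every estimator can need a square root (Propositions 4.1 and 4.2).

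Section 2 sets up the model. Section 3 gives the estimator and the main theorems, Section 4 describes the hard examples, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Preliminaries

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, rewards in $[-1,1]$ and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. For a target policy $\pi$, put
$$\mathcal Z=\{(s,a):\pi(a|s)>0\},\qquad K=|\mathcal Z|\ge|\mathcal S|.$$
We index the pairs in $\mathcal Z$ by $j$. Given the past, a visit to $j$ produces a reward and next state $(R,S')$ with law $P_j$.

Let $Q$ and $V$ be the Q-function and value function of $\pi$. The temporal-difference (TD) error at $j$ is $\varepsilon=R+\gamma V(S')-Q_j$. It has mean zero, variance $\sigma_j^2\le H^2$, and $|\varepsilon|\le2H$. Let $\mathbf P$ be the transition matrix on $\mathcal Z$ under $\pi$, and let the row vector $\pi_s$ be the law of the first pair from state $s$. The discounted occupancy
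$$g(s)=\pi_s(I-\gamma\mathbf P)^{-1}$$
has nonnegative entries that sum to $H$.

A *logging algorithm* chooses each action, and the time to stop, from the history and its own randomization. It may run one trajectory or many. Let $n_j$ be the number of visits to $j$. The Wald standard error is
$$\mathrm{se}(s)=\Big\{\sum_{j\in\mathcal Z}\frac{g_j(s)^2\sigma_j^2}{n_j}\Big\}^{1/2}.\tag{2.1}$$
If the counts were fixed in advance, this would be the asymptotic standard deviation of the plug-in estimator. With the indicator basis, the sieve estimator of Luo et al. (2025) is that plug-in estimator, and their sandwich standard error is the empirical version of (2.1).

## 3 Simultaneous inference for online OPE

Fix $\alpha\in(0,1/10]$. We seek an estimator $\tilde V$ and the smallest critical value $C_\alpha$ such that
$$\mathrm P\big(|\tilde V(s)-V(s)|\le C_\alpha\,\mathrm{se}(s),\ \forall s\in\mathcal S\big)\ge1-\alpha.\tag{3.1}$$
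We also allow coverage to be requested only on a subset $\mathcal S_0\subseteq\mathcal S$. Let $N$ be a known upper bound on the counts, such as the total budget. Define
$$z=\log\frac{|\mathcal S_0|\log N}{\alpha},\qquad \kappa=(Kz)^{1/4}+z^{1/2}.\tag{3.2}$$

### 3.1 Q-learning with a thresholded correction

Write $\mathrm{soft}(x;b)=\mathrm{sign}(x)(|x|-b)_+$. Given a burn-in size $n_0$, let $\mathcal T=\{n_0,2n_0,4n_0,\dots\}\cap[1,N]$.

> **Algorithm 1** SCR for online data
>
> **Input:** The observations at each $j\in\mathcal Z$, in the order of their arrival.
>
> **Step 1:** Let $T_j$ be the largest element of $\mathcal T$ not exceeding $n_j$. From the first $T_j$ visits to each $j$, form the empirical MDP and its $\hat Q$, $\hat V$ and $\hat g$.
>
> **Step 2:** Compute the residuals $R+\gamma\hat V(S')-\hat Q_j$ of these visits, and let $\hat\sigma_j^2$ be their mean square. Obtain $\widehat{\mathrm{se}}(s)$ by substituting $\hat g$ and $\hat\sigma$ in (2.1). Round it up to an integer power of two and divide by $\kappa$ to get $\rho(s)$.
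>
> **Step 3:** For $t\in\mathcal T$ with $t<T_j$, let $\hat D_{jt}$ be the mean of the first $t$ residuals at $j$ minus the mean of the first $2t$.
>
> **Step 4:** Set
> $$\tilde V(s)=\hat V(s)+\sum_j\sum_{t\in\mathcal T,\,t<T_j}\mathrm{soft}\Big(\hat g_j(s)\hat D_{jt};\ \frac{\hat g_j(s)^2\hat\sigma_j^2}{t\,\rho(s)}\Big).\tag{3.3}$$
>
> **Output:** The SCR $\tilde V(s)\pm C_0\,\kappa\,\widehat{\mathrm{se}}(s)$, $s\in\mathcal S_0$.

With infinite thresholds, (3.3) is the plug-in estimator. With zero thresholds, the sum telescopes and replaces each residual average by the average over the first $n_0$ visits. The thresholds in (3.3) lie between these extremes. Up to plug-in terms, they split the error into a centered part that the logging algorithm cannot influence and a part that is bounded by the thresholds themselves.

### 3.2 Finite-sample validity

We use two assumptions.

**(A1)** $\sigma_j\ge\sigma_0$ for all $j\in\mathcal Z$, where $0<\sigma_0\le1$.

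**(A2)** $n_0\le n_j\le N$ for all $j\in\mathcal Z$, where $n_0\ge C_1KH^4\sigma_0^{-2}\log^3(KN/\alpha)$.

**Remark 3.1.** *Assumption (A1) is the nondegeneracy condition of Luo et al. (2025). For fixed $\gamma$, (A2) asks for about $K$ visits per pair, whereas their growth condition on $K$ amounts to more than $K^{5/2}$ observations per basis function. We assume no ergodicity or stability, and the counts may be very unbalanced.*

**Theorem 3.1.** *There are universal constants $C_0,C_1$ such that the following statements hold under (A1) and (A2), for every logging algorithm.*

*(a) With probability at least $1-\alpha$, for all $s\in\mathcal S_0$,*
$$\tfrac12\mathrm{se}(s)\le\widehat{\mathrm{se}}(s)\le2\,\mathrm{se}(s),\qquad|\tilde V(s)-V(s)|\le C_0\,\kappa\,\widehat{\mathrm{se}}(s).$$
*The same event works for all times at which the counts satisfy (A2).*

*(b) Suppose that $m_j\le n_j\le\Lambda m_j$ for integers $m_j\ge n_0$ fixed in advance. Compute $\hat V$ in Step 1 from the first $m_j$ visits only. With probability at least $1-\alpha$, $|\hat V(s)-V(s)|\le C_0\sqrt{\Lambda z}\,\mathrm{se}(s)$ for all $s\in\mathcal S_0$.*

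**Remark 3.2.** *The term $\log N$ in (3.2) pays for choosing $\rho$ from the data. If a precision $e$ is fixed in advance, one can delete this term and take $\rho=e/\kappa$. For one state and fixed $\alpha$, the error is then $O(K^{1/4}e)$ whenever $\mathrm{se}(s)\le e$.*

### 3.3 The optimal critical value

For $\Lambda\in[1,\infty]$, a *$\Lambda$-design* is a logging algorithm together with a plan $(m_j)$ such that $n_0\le m_j\le n_j\le\min(\Lambda m_j,N)$. The case $\Lambda=1$ fixes the counts. The case $\Lambda=\infty$ leaves them free within (A2).

Let $C^*(K,\Lambda)$ be the infimum of the numbers $C_\alpha$ with the following property. For every $(\mathcal S,\mathcal A,\pi)$ with $|\mathcal Z|=K$ and every $\Lambda$-design, some estimator satisfies (3.1) in all MDPs that obey (A1) and in which the design meets its plan. The estimator may depend on the design.

**Theorem 3.2.** *Let $\sigma_0=1/2$ and let $K$ exceed a universal constant $K_0$. Suppose that $n_0$ satisfies (A2) and $(HK/\gamma)^2n_0\le N\le e^K$. Then, for all $\Lambda\in[1,\infty]$,*
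$$C^*(K,\Lambda)\asymp\min\big\{(\Lambda\log K)^{1/2},\ (K\log K)^{1/4}\big\},\tag{3.4}$$
*with implied constants depending only on $\alpha$.*

**Remark 3.3.** *At $\Lambda=1$ we recover the offline order $\sqrt{\log K}$. Until $\Lambda$ reaches $\sqrt{K/\log K}$, it is minimax optimal to discard every observation beyond the plan. Past that point, Algorithm 1 is optimal.*

The fourth root is not confined to a special MDP. Consider the following condition.

**(A3)** The algorithm can obtain a visit to any chosen pair in $\mathcal Z$ without visiting another pair in $\mathcal Z$.

It holds if the state can be reset, or if there is only one state. On a single trajectory, it holds if some policy that uses no pair in $\mathcal Z$ has an irreducible state chain. Let $K_s$ be the number of pairs with $g_j(s)>0$.

**Theorem 3.3.** *There is a universal $c>0$ with the following property. Take any MDP satisfying (A1) and (A3), any state with $K_s\ge K_0$, any $n_0$ and any $\zeta>0$. There exist a logging algorithm with all $n_j\ge n_0$, and finitely many MDPs within total variation $\zeta$ of the given one at every pair, such that every estimator $\tilde V$ satisfies*
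$$\mathrm P\big(|\tilde V(s)-V(s)|>cK_s^{1/4}\,\mathrm{se}(s)\big)\ge1/8$$
*in at least one of them.*

The uncorrected estimator fares worse, even when the counts vary by only a factor of two.

**Proposition 3.4.** *For any MDP satisfying (A1) and (A3) and any state $s$, there is a sequence of $2$-designs with $\min_jm_j\to\infty$ along which the plug-in estimator $\hat V$, computed from all the data, satisfies*
$$\liminf\mathrm P\big(|\hat V(s)-V(s)|\ge\tfrac1{10}K_s^{1/2}\,\mathrm{se}(s)\big)\ge1-80/K_s.$$

The studentized Gaussian bootstrap has critical value at most $\sqrt{2\log(2K/\alpha)}$. An SCR that uses it with the plug-in estimator can therefore have coverage near zero on online data, however large the sample.

## 4 Three scenarios

The following examples are analyzed exactly. Each uses a single trajectory and two actions, and the target policy always takes action 1. Rewards are $\pm1$, independent of the next state, and have mean zero unless stated otherwise. The unknown signs $\theta\in\{\pm1\}^p$ enter through a small number $\delta>0$.

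**(Scenario 1 (hubs and leaves).)** There are $p$ leaves, a sink, and $2p$ hubs $(i,\pm)$, $1\le i\le p$. Fix sign vectors $w_1,\dots,w_p\in\{\pm1\}^p$. Under action 1:

- Hub $(i,e)$ draws $j$ uniformly from $\{1,\dots,p\}$. It moves to leaf $j$ if $w_{ij}=e$, and to the sink otherwise.
- Leaf $j$ has mean reward $\theta_j\delta$ and moves to the sink, which is absorbing.

Action 0 moves to a uniformly random state. This scenario gives the lower bound in Theorem 3.2, which therefore holds even with known transitions.

**(Scenario 2 (clipped probabilities).)** A common safeguard in adaptive experiments is to keep all action probabilities away from zero. In an MDP, moderate changes in these probabilities multiply along a path. Take a hub, a sink, and $p$ chains $(j,1),\dots,(j,D)$. Action 1 moves from the hub to the start of a uniformly chosen chain, then along the chain, and then to the absorbing sink. Its mean reward at $(j,D)$ is $\theta_j\delta$. Action 0 returns to the hub.

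**Proposition 4.1.** *Let $\gamma=1/2$. For infinitely many $K$, Scenario 2 admits a logging algorithm that gives each action probability at least $1/16$ at every step, and under which every estimator errs at the hub by more than $c(K/\log K)^{1/4}$ standard errors with probability at least $1/8$, for some $\theta$.*

**(Scenario 3 (state aggregation).)** The basis now consists of the indicators of $K$ cells, and $Q$ is exactly constant on each cell. Keep the leaves, the sink and action 0 of Scenario 1. For each $j$ and $e\in\{\pm\}$, add a cell with two states $x_{je}$ and $y_{je}$. Under action 1:

- State $x_{je}$ has mean reward $(\beta_{je}-\theta_j/2)\delta$ and moves to leaf $j$.
- State $y_{je}$ has mean reward $\beta_{je}\delta$ and moves to the sink.
- Each of two hubs $h_e$ moves to $y_{je}$ with $j$ uniform.

With $\gamma=1/2$, both states of cell $(j,e)$ have value $\beta_{je}\delta$. All other cells are single states, so $K=3p+3$. Let $\widehat{\mathrm{se}}$ be the sandwich standard error, that is, the empirical version of (2.1) computed on cells.

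**Proposition 4.2.** *For all large $p$, Scenario 3 admits a logging algorithm under which every estimator errs at some hub by more than $cK^{1/2}\,\widehat{\mathrm{se}}$ with probability at least $1/8$, for some $(\theta,\beta)$.*

## 5 Conclusion and future work

Online data collection raises the optimal critical value in a finite MDP from order $\sqrt{\log K}$ to order $(K\log K)^{1/4}$. A thresholded correction attains this order, while the plug-in estimator does not. For general sieves, no estimator can guarantee less than order $\sqrt K$.

The results have limitations. Our SCR has coverage at least $1-\alpha$ rather than exactly $1-\alpha$, and we have not computed $C_0$ or optimized the burn-in. The algorithms in the lower bounds are built to be difficult. The critical values needed under particular algorithms, such as posterior sampling, remain open.

---

# Supplementary materials

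Section A proves the upper bounds. Section B constructs the sampling rule behind the lower bounds, and Section C applies it.

The letters $C,c$ denote positive universal constants that may change from line to line. For a random variable, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. We use two forms of Bernstein's inequality for independent centered variables (Vershynin 2018, Section 2.8).

- If $|X_i|\le b$ and the total variance is $v$, then $\mathrm P(|\sum X_i|>x)\le2\exp\{-x^2/(2v+2bx/3)\}$.
- If $\|X_i\|_r\le br$ for all $r\ge1$ and $i\le K$, then $\mathrm P\{|\sum X_i|>Cb(\sqrt{Kx}+x)\}\le2e^{-x}$.

## A Proof of Theorem 3.1

For each $j$, draw in advance an infinite i.i.d. sequence from $P_j$, independently across pairs. Let the $i$th visit to $j$ reveal its $i$th term. This reproduces the law of the data under any logging algorithm (cf. Lattimore & Szepesvári 2020, Section 4.6). The good events below depend only on these sequences. On them, the bounds hold for all count vectors in $[n_0,N]^K$ at once.

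Let $\bar\varepsilon_j(t)$, $\overline{\varepsilon^2_j}(t)$ and $\hat P_{j,t}$ be the mean TD error, the mean squared TD error and the empirical law of the first $t$ draws. Sums and maxima over $t$ run over $\mathcal T$, and $T=\max\mathcal T$. Put
$$\ell=\log(KN/\alpha)\ge z,\qquad\eta=H^2\sigma_0^{-1}\sqrt{\ell/n_0}.$$
The condition on $n_0$ in (A2) reads
$$\sqrt K\,\eta\,\ell\le C_1^{-1/2}.\tag{S.1}$$

### A.1 Preliminary estimates

For $f:\mathcal S\to\mathbb R$, let $\omega_j(f)=\max_t\sqrt t\,|(\hat P_{j,t}-P_j)f|$, where $f$ is evaluated at the next state. With probability at least $1-\alpha/2$, for all $j$, $t$ and $f$,
$$|\bar\varepsilon_j(t)|\le C\sigma_j\sqrt{\ell/t},\qquad|\overline{\varepsilon_j^2}(t)-\sigma_j^2|\le CH\sigma_j\sqrt{\ell/t},\tag{S.2}$$
$$\sum_j\omega_j(f)^2\le CK\ell\,\|f\|_\infty^2.\tag{S.3}$$

The bounds (S.2) follow from Bernstein's inequality and a union bound. The linear terms are absorbed because $t\ge H^2\ell/\sigma_0^2$.

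For (S.3), fix $f\in\{\pm1\}^{\mathcal S}$. Hoeffding's inequality gives $\mathbb E\exp\{\omega_j(f)^2/4\}\le3|\mathcal T|$. By independence,
$$\mathrm P\Big(\sum_j\omega_j(f)^2>4x\Big)\le(3|\mathcal T|)^Ke^{-x}.$$
Take a union bound over the at most $2^K$ sign vectors. The left side of (S.3) is convex in $f$, so the bound extends to the whole cube.

Work on this event, and omit the argument $s$. The Bellman equations give
$$\hat Q-Q=(I-\gamma\hat{\mathbf P})^{-1}\big(\bar\varepsilon_j(T_j)\big)_j,\qquad\hat V-V=\sum_j\hat g_j\,\bar\varepsilon_j(T_j).\tag{S.4}$$
Thus $\|\hat Q-Q\|_\infty\le C\sigma_0\eta$. Each residual differs from its TD error by at most $2\|\hat Q-Q\|_\infty$. Together with (S.2), this yields
$$|\hat\sigma_j/\sigma_j-1|\le C\eta.\tag{S.5}$$

Next, $\hat g-g=\gamma g(\hat{\mathbf P}-\mathbf P)(I-\gamma\hat{\mathbf P})^{-1}$. By (S.3), Cauchy–Schwarz and $T_j\ge n_j/2$,
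$$\sum_j|\hat g_j-g_j|\le H\sup_{\|f\|_\infty\le1}\sum_j\frac{g_j\,\omega_j(f)}{\sqrt{T_j}}\le\frac{CH\sqrt{K\ell}}{\sigma_0}\,\mathrm{se}.$$
Since $\sigma_j\le H$,
$$\sum_j|\hat g_j-g_j|\frac{\sigma_j}{\sqrt{n_0}}\le C\sqrt K\,\eta\,\mathrm{se}.\tag{S.6}$$
For large $C_1$, (S.1), (S.5) and (S.6) imply $\mathrm{se}/2\le\widehat{\mathrm{se}}\le2\,\mathrm{se}$.

Finally, $N^{-2}\le\sigma_0^2/(KN)\le\mathrm{se}^2\le H^4/n_0\le1$. Hence $\rho$ lies in a deterministic set of at most $3\log N$ values, and
$$\mathrm{se}/(2\kappa)\le\rho\le4\,\mathrm{se}/\kappa.\tag{S.7}$$

### A.2 The error with population weights

Let $D_{jt}=\bar\varepsilon_j(t)-\bar\varepsilon_j(2t)$ and
$$F_{jt}=\mathrm{soft}\big(g_jD_{jt};\ g_j^2\sigma_j^2/(t\rho)\big).$$
The population analogue of $\tilde V-V$ is
$$W=\sum_jg_j\bar\varepsilon_j(T_j)+\sum_j\sum_{t<T_j}F_{jt}.$$
Telescoping through the draws that were not revealed gives $\bar\varepsilon_j(T_j)=\bar\varepsilon_j(T)+\sum_{T_j\le t<T}D_{jt}$. Therefore
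$$W=\underbrace{\sum_jg_j\bar\varepsilon_j(T)}_{W_1}+\underbrace{\sum_j\sum_{t<T}F_{jt}}_{W_2}+\underbrace{\sum_j\sum_{T_j\le t<T}(g_jD_{jt}-F_{jt})}_{W_3}.\tag{S.8}$$
For fixed $\rho$, only $W_3$ depends on the counts. Since $|x-\mathrm{soft}(x;b)|\le b$,
$$|W_3|\le\sum_j\frac{2g_j^2\sigma_j^2}{T_j\,\rho}\le\frac{4\,\mathrm{se}^2}{\rho}.$$

The term $W_1$ has variance $v=\sum_jg_j^2\sigma_j^2/T\le2\,\mathrm{se}^2$. Its independent summands are bounded by $2H\max_jg_j/T\le2H\sqrt v/(\sigma_0\sqrt{n_0})\le\sqrt{v/z}$. Bernstein's inequality gives
$$|W_1|\le C\sqrt{zv}\le C\sqrt z\,\mathrm{se}\tag{S.9}$$
for all $s\in\mathcal S_0$, with probability at least $1-\alpha/4$.

To bound $W_2$, fix $s$ and $\rho$, and write
$$F_{jt}=\phi_\rho(y_{jt},Z_{jt}),\qquad\phi_\rho(y,Z)=y\,\mathrm{soft}(Z;y/\rho),\qquad y_{jt}=\frac{g_j\sigma_j}{\sqrt t},\qquad Z_{jt}=\frac{\sqrt t\,D_{jt}}{\sigma_j}.$$
By (S.2), all $|Z_{jt}|$ are at most $B=C\sqrt\ell$. We may thus replace $Z_{jt}$ by $Z^\circ_{jt}=Z_{jt}\mathbf 1\{|Z_{jt}|\le B\}$.

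The variable $D_{jt}$ is half the difference of two independent, identically distributed block means, so $Z_{jt}$ is symmetric. Moreover, $Z_{jt}$ has variance $1/2$ and is a sum of independent centered terms bounded by $2H/(\sigma_0\sqrt{n_0})\le1/B$. Bernstein's inequality gives $\mathrm P(|Z^\circ_{jt}|>x)\le2e^{-x^2/2}$ for all $x>0$. Hence $\|Z_{jt}^\circ\|_r\le C\sqrt r$.

The function $\phi_\rho(y,Z)$ vanishes unless $|Z|\ge y/\rho$. It follows that $|\phi_\rho(y,Z)|\le\min(y|Z|,\ \rho^2|Z|^3/y)$. Let $U_j=\sum_{t<T}\phi_\rho(y_{jt},Z^\circ_{jt})$. The $y_{jt}$ form a geometric sequence in $t$, and splitting the sum at $y_{jt}=\rho\sqrt r$ gives
$$\|U_j\|_r\le C\sum_t\min\big(y_{jt}\sqrt r,\ \rho^2r^{3/2}/y_{jt}\big)\le C\rho r.$$
The $U_j$ are independent, and they are centered by symmetry. Apply the second form of Bernstein's inequality, with a union bound over $s$ and $\rho$. Outside a further event of probability $\alpha/4$,
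$$|W_2|\le C\rho(\sqrt{Kz}+z)\le C\rho\kappa^2.$$
With (S.7), the three bounds give $|W|\le C\kappa\,\mathrm{se}$.

### A.3 Replacing the population quantities

By (S.2), (S.6) and (S.1), replacing $\hat g$ by $g$ in (S.4) changes the sum by at most $C\sqrt{K\ell}\,\eta\,\mathrm{se}\le C\,\mathrm{se}$.

The summands in (3.3) equal $\phi_{\rho_j}(\hat y_{jt},\hat Z_{jt})$, where
$$\hat y_{jt}=\frac{\hat g_j\sigma_j}{\sqrt t},\qquad\hat Z_{jt}=\frac{\sqrt t\,\hat D_{jt}}{\sigma_j},\qquad\rho_j=\rho\,\frac{\sigma_j^2}{\hat\sigma_j^2}.$$
We have $\hat D_{jt}-D_{jt}=\gamma(\hat P_{j,t}-\hat P_{j,2t})(\hat V-V)$, with $\hat V-V$ viewed as a function on $\mathcal S$. Put $d_j=\max_{t<T_j}|\hat Z_{jt}-Z_{jt}|$. Then (S.3) gives
$$\sum_jd_j^2\le CK\ell\eta^2.$$
In particular, $d_j\le1$. Taking the constant in $B$ large enough, we also have $|\hat Z_{jt}|\le B$.

First replace $\hat y_{jt}$ by $y_{jt}$. The map $y\mapsto\phi_{\rho_j}(y,Z)$ is $|Z|$-Lipschitz on $[0,\infty)$, and $\sum_tt^{-1/2}\le4n_0^{-1/2}$. By (S.6), the total change is at most $CB\sqrt K\eta\,\mathrm{se}\le C\,\mathrm{se}$.

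Then replace $(\rho_j,\hat Z_{jt})$ by $(\rho,Z_{jt})$. Both versions of a summand vanish unless $y_{jt}\le2\rho B$. In that case they differ by at most $y_{jt}(d_j+C\eta B)$, by (S.5). Summing the geometric sequence, the total change is at most
$$C\rho B\sum_j(d_j+\eta B)\le C\rho K\eta\ell\le C\rho\sqrt K\le C\kappa\,\mathrm{se}.$$
The last step uses (S.7) and $\kappa^2\ge\sqrt K$. This proves part (a). If $\rho=e/\kappa$ is fixed in advance, the union bound over $\rho$ is unnecessary, and the same estimates give Remark 3.2.

For part (b), apply Section A.1 to the deterministic counts $m_j$, and let $\mathrm{se}_m$ be their standard error. Then $|\hat V-V|\le|\sum_jg_j\bar\varepsilon_j(T_j)|+C\,\mathrm{se}_m$. The $T_j$ are now deterministic, so the argument for (S.9) bounds the first term by $C\sqrt z\,\mathrm{se}_m$. Finally, $\mathrm{se}_m\le\sqrt\Lambda\,\mathrm{se}$. □

## B A sampling rule that creates a decoy

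We construct a rule that waits until some false parameter, from a list fixed in advance, fits the data well. The experiment can then avoid all observations that would refute it.

Consider $p$ independent streams. Given $\theta\in\{\pm1\}^p$, stream $j$ consists of i.i.d. draws from $(1+\theta_j\delta_j\psi_j)\,dP_j$. Here $\psi_j$ has mean zero and variance one under $P_j$, and $|\delta_j\psi_j|\le1/200$. Put
$$q_j=\lceil\delta_j^{-2}/4000\rceil.$$
Let $\bar{\mathrm P}$ be the joint law of $\theta$ and the streams when $\theta$ is uniform.

**Lemma B.1.** *Let the integers $k,I\ge1$ satisfy $k_0\le k\le p$ and $2k^2\le p\log(1+I/10)$, where $k_0$ is universal. There exist vectors $w_1,\dots,w_I\in\{\pm1\}^p$, with $w_1=(1,\dots,1)$ if $I=1$, and a deterministic sampling rule with the following properties.*

*The rule takes between $q_j$ and $4000q_j$ draws from each stream $j$. From these data $\mathcal D$ it outputs an index $i$ and a set $A$ of $k$ streams. Let $\theta'$ equal $w_i$ on $A$ and $\theta$ elsewhere. There is an event $E$ with $\bar{\mathrm P}(E)\ge0.21$ on which $\theta'$ and $\theta$ differ in at least $k/4$ coordinates, and for every measurable $h\ge0$,*
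$$\bar{\mathbb E}\big[\mathbf 1_E\,h(\theta',\mathcal D)\big]\le\tfrac12\max_\theta\mathbb E_\theta\,h(\theta,\mathcal D).\tag{S.10}$$

*Proof.* **The rule.** Consider the following fixed schedule. Take $q_j$ draws from every stream, and call this time $0$. Then take single draws in a fixed order until stream $j$ has $4000q_j$ of them, and call the final time $t_*$.

Under $\bar{\mathrm P}$, let $\mu_j(t)$ be the posterior mean of $\theta_j$ at time $t$. These are independent martingales with mean zero. For a *codeword* $\mathsf c=(A,i)$, let $\mathrm P_{\mathsf c}$ be $\bar{\mathrm P}$ conditioned on $\theta_j=w_{ij}$ for all $j\in A$. On the data up to time $t$, its density with respect to $\bar{\mathrm P}$ is
$$L_{\mathsf c}(t)=\prod_{j\in A}\{1+w_{ij}\mu_j(t)\}.$$
One draw from a stream $j\in A$ multiplies $L_{\mathsf c}$ by $(1+w_{ij}\delta_j\psi_j)/(1+\mu_j\delta_j\psi_j)\le1.02$.

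Let $M$ be an even integer in $[e^{k/16},2e^{k/16}]$, and take a list of $M/2$ codewords. The rule stops at the first time $\tau$ at which some listed codeword has $L_{\mathsf c}\ge M$, and outputs the first such codeword. If there is no such time, it stops at $t_*$ and outputs the first codeword of the list. Let $E_{\mathsf c}$ be the event that $\mathsf c$ is output because it reaches $M$ at a time $\tau>0$. On this event,
$$M\le L_{\mathsf c}(\tau)\le1.02M.\tag{S.11}$$

**Choice of the list.** If $I>1$, draw the $w_i$ independently and uniformly. Fix $k$ disjoint blocks of $\lfloor p/k\rfloor$ streams. Draw the codewords independently, taking $i$ uniform and letting $A$ contain one uniformly chosen stream from each block. Under $\mathrm P_{\mathsf c}$, the event $E_{\mathsf c}$ can fail in three ways.

*The codeword reaches $M$ at time $0$.* The quantity $\bar{\mathbb E}|\mu_j(0)|$ is the total variation distance between the two possible laws of the first $q_j$ draws. Each law has $\chi^2$ divergence $(1+\delta_j^2)^{q_j}-1\le e^{1/2000}-1\le32^{-2}$ from $P_j^{\otimes q_j}$. Hence $\bar{\mathbb E}\mu_j(0)^2\le\bar{\mathbb E}|\mu_j(0)|\le1/32$, and
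$$\mathrm P_{\mathsf c}\{L_{\mathsf c}(0)\ge M\}\le\bar{\mathbb E}L_{\mathsf c}(0)^2/M\le e^{-k/32}.$$

*The codeword is below $M$ at time $t_*$.* Let $Y$ be the sum of $\psi_j$ over the first $n=4000q_j$ draws. Then $\bar{\mathbb E}[\mu_j(t_*)Y]=\bar{\mathbb E}[\theta_jY]=n\delta_j$ and $\bar{\mathbb E}Y^2\le n+n^2\delta_j^2$. Since $n\delta_j^2\ge1$, Cauchy–Schwarz gives $\bar{\mathbb E}\mu_j(t_*)^2\ge1/2$. Using $\sqrt{1+x}\le1+x/2-x^2/12$ on $[-1,1]$,
$$\mathrm P_{\mathsf c}\{L_{\mathsf c}(t_*)<M\}\le\sqrt M\,\bar{\mathbb E}\sqrt{L_{\mathsf c}(t_*)}\le\sqrt M\,e^{-k/24}\le\sqrt2\,e^{-k/96}.$$

*Another listed codeword $\mathsf c'=(A',i')$ reaches $M$ during the full schedule.* Suppose first that $i'\ne i$. After averaging over $w_i$, the streams have their law under $\bar{\mathrm P}$ and are independent of $(A',w_{i'})$. The maximal inequality for nonnegative martingales bounds the probability by $1/M$.

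Suppose next that $i'=i$. Under $\bar{\mathrm P}$, the process $L_{\mathsf c}L_{\mathsf c'}$ is a product of independent nonnegative martingales and squares of martingales, so it is a submartingale. If $\tau'$ is the time at which $L_{\mathsf c'}$ reaches $M$, then
$$\mathrm P_{\mathsf c}(\tau'\le t_*)=\bar{\mathbb E}\big[L_{\mathsf c}(\tau');\,\tau'\le t_*\big]\le\frac{\bar{\mathbb E}[L_{\mathsf c}(t_*)L_{\mathsf c'}(t_*)]}{M}\le\frac{2^{|A\cap A'|}}{M}.$$
Moreover,
$$\mathbb E\,2^{|A\cap A'|}=(1+1/\lfloor p/k\rfloor)^k\le e^{2k^2/p}\le1+I/10.$$
The case $i'=i$ has probability $1/I$. Each competitor therefore contributes at most $1.1/M$ on average, and all competitors together at most $0.55$.

For large $k_0$, we can thus fix the $w_i$ and the list so that the average of $\mathrm P_{\mathsf c}(E_{\mathsf c})$ over the list is at least $0.44$.

**The event $E$.** The events $E_{\mathsf c}$ are disjoint. By (S.11),
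$$\bar{\mathrm P}\Big(\bigcup_{\mathsf c}E_{\mathsf c}\Big)\ge\frac M2\cdot\frac{0.44}{1.02M}>0.215.$$
By Hoeffding's inequality, the probability that $\theta$ disagrees with some listed codeword in fewer than $k/4$ of its coordinates is at most $(M/2)e^{-k/8}\le0.005$. Remove this event from $\bigcup_{\mathsf c}E_{\mathsf c}$ to obtain $E$.

Given the data, the coordinates of $\theta$ outside $A$ have the same law under $\bar{\mathrm P}$ and $\mathrm P_{\mathsf c}$, because the posterior is a product. Therefore
$$\bar{\mathbb E}\big[\mathbf 1_{E_{\mathsf c}}h(\theta',\mathcal D)\big]=\mathbb E_{\mathsf c}\Big[\frac{\mathbf 1_{E_{\mathsf c}}h(\theta,\mathcal D)}{L_{\mathsf c}(\tau)}\Big]\le\frac1M\max_\theta\mathbb E_\theta h(\theta,\mathcal D).$$
Summing over the $M/2$ codewords gives (S.10). □

**Lemma B.2.** *Run the rule of Lemma B.1 as part of a larger experiment. Suppose that, given $\mathcal D$, the other observations have the same law under $\theta$ and $\theta'$. Suppose also that $\max_{s\in\mathcal S_0}|V_\theta(s)-V_{\theta'}(s)|\ge2\Delta$ on $E$. Then every estimator satisfies*
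$$\alpha^*:=\max_\theta\mathrm P_\theta\Big(\max_{s\in\mathcal S_0}|\tilde V(s)-V_\theta(s)|\ge\Delta\Big)\ge0.14.$$

*Proof.* Let $h(\theta,\mathcal D)$ be the probability of this error under $\theta$, given $\mathcal D$. On $E$, no estimate is within less than $\Delta$ of both value functions, so $h(\theta,\mathcal D)+h(\theta',\mathcal D)\ge1$. Integrating over $E$ and using (S.10) gives $0.21\le\alpha^*+\alpha^*/2$. □

The first hypothesis of Lemma B.2 holds if the streams in $A$ are never sampled again and $\theta$ affects no other state-action pair. In particular, it allows for the observations made while travelling between streams.

## C Proofs of the lower bounds

### C.1 Proof of Theorem 3.2

With $\mathcal S_0=\mathcal S$ and $N\le e^K$, we have $z\le\log(K^2/\alpha)$. The upper bound follows from the two parts of Theorem 3.1.

For the lower bound, use Scenario 1 with $p=\lfloor(K-1)/3\rfloor$. Add at most two states leading to the sink, so that $|\mathcal Z|=K$. Action 0 lets the algorithm sample any pair on demand. The streams are the leaf rewards, with $\psi_j=R$ and $\delta=(4000n_0)^{-1/2}$, so $q_j=n_0$. All $\sigma_j^2$ lie in $[1/4,2]$. Apply Lemma B.1 with
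$$I=p,\qquad k=\big\lfloor\{\tfrac p2\log(1+p/10)\}^{1/2}\big\rfloor\asymp\sqrt{K\log K},$$
and use its vectors $w_i$ to define the hubs. Then
$$V_\theta(i,+)-V_\theta(i,-)=\frac{\gamma\delta}{p}\sum_jw_{ij}\theta_j.$$
On $E$, for the index $i$ that is output, replacing $\theta$ by $\theta'$ raises the sum by at least $k/2$. One of the two hub values thus moves by at least $2\Delta$, where $\Delta=\gamma\delta k/(8p)$.

Suppose first that $\Lambda\ge4000$, and let $\Lambda'=\lfloor\min(\Lambda,4000p)\rfloor$. The algorithm has three stages.

1. It samples every pair in $\mathcal Z$ other than the leaves $n_*=\lceil4H^2p^2n_0/\gamma^2\rceil$ times.
2. It runs the rule of Lemma B.1 on the leaves.
3. It brings every leaf outside $A$ up to $\Lambda'n_0$ visits.

For large $K$, all counts are at most $N$, so this is a $\Lambda$-design. At every hub,
$$\mathrm{se}^2\le\frac{\gamma^2}{p^2n_0}\Big(k+\frac p{\Lambda'}\Big)+\frac{3H^2}{n_*}\le C\Big(\frac{\gamma\delta}p\Big)^2\Big(k+\frac p{\Lambda'}\Big).$$
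By Lemma B.2, every estimator errs by at least $\Delta$ at some hub with probability at least $0.14>\alpha$, for some $\theta$. Consequently,
$$C^*(K,\Lambda)\ge\frac{ck}{\sqrt{k+p/\Lambda'}}\ge c\min\big\{(K\log K)^{1/4},(\Lambda\log K)^{1/2}\big\}.$$

If $\Lambda<4000$, use the fixed design with $n_0$ visits per leaf and $n_*$ visits elsewhere. Its data form an initial part of the experiment above with $\Lambda'=4000$, so the same lower bound $\Delta$ applies. Now $\mathrm{se}^2\le C(\gamma\delta/p)^2p$, which gives $C^*(K,\Lambda)\ge ck/\sqrt p\ge c\sqrt{\log K}$. □

### C.2 Proof of Theorem 3.3

The streams are the $p=K_s$ pairs with $g_j=g_j(s)>0$. For small $u>0$, put $\psi_j=\varepsilon/\sigma_j$ and $\delta_j=u/(g_j\sigma_j)$. Let $\mathcal M_\theta$ be the MDP in which each such $P_j$ is replaced by $(1+\theta_j\delta_j\psi_j)\,dP_j$.

Let $u\to0$ with the base MDP fixed. Then $\mathcal M_\theta$ converges to the base MDP in total variation and has the same reachable pairs. Its occupancies $g^\theta_j$ and TD variances converge to the base ones, and $q_j\to\infty$. The identity (S.4), applied with $\mathcal M_\theta$ in place of the empirical MDP, gives
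$$V_\theta(s)-V(s)=\sum_jg_j^\theta\,\theta_j\delta_j\sigma_j=u\sum_j\theta_j+o(u).$$

Apply Lemma B.1 with $I=1$ and $k=\lfloor\{\frac p2\log1.1\}^{1/2}\rfloor$. Afterwards, bring each stream outside $A$ up to $4000pq_j$ draws, and visit each unreachable pair $n_0$ times. For small $u$, Lemma B.2 applies with $\Delta=uk/5$. Since $g_j^2\sigma_j^2=u^2\delta_j^{-2}\le4000u^2q_j$, the standard error in every $\mathcal M_\theta$ satisfies
$$\mathrm{se}(s)^2\le Cu^2\sum_j\frac{q_j}{n_j}\le Cu^2k.$$
Thus $\Delta\ge c\sqrt k\,\mathrm{se}(s)\ge cK_s^{1/4}\,\mathrm{se}(s)$. □

### C.3 Proof of Proposition 3.4

For each $j$ with $g_j>0$, take $m_j=\lceil g_j^2\sigma_j^2/u^2\rceil$ draws. If their TD errors have a positive sum, take $m_j$ more. Visit each remaining pair $\lceil u^{-2}\rceil$ times. Then $\mathrm{se}(s)\le u\sqrt{K_s}$.

As $u\to0$, we have $\hat g\to g$ in probability. By (S.4) and the central limit theorem, $\{\hat V(s)-V(s)\}/u$ converges in law to a sum of $K_s$ independent copies of
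$$\xi=G\,\mathbf 1\{G\le0\}+\tfrac12(G+G')\,\mathbf 1\{G>0\},$$
where $G,G'$ are independent standard normal variables. Here $\mathbb E\xi=-1/(2\sqrt{2\pi})<-0.199$ and $\mathbb E\xi^2=3/4$. By Chebyshev's inequality, the sum is below $-K_s/10$ with probability at least $1-80/K_s$. □

### C.4 Proof of Proposition 4.1

Let $q=p^2$, $\delta=(4000q)^{-1/2}$ and $D=\lceil6\log_2p\rceil$, so that $K=pD+2$. Stream $j$ consists of the rewards of action 1 at $(j,D)$. We imitate the schedule of Section C.2, with $I=1$, $q_j=q$ and $k\asymp\sqrt p$.

At the hub and the sink, take action 1 with probability $1/2$. While a draw from stream $j$ is wanted, take action 1 with probability $1/8$ on chain $j$ and $1/16$ on the other chains.

Each departure from the hub yields the wanted draw with probability $8^{-D}/p$, and an unwanted draw with probability at most $16^{-D}$. At most $4000p^4$ draws are wanted. An unwanted draw therefore ever occurs with probability at most $4000p^52^{-D}=o(1)$. Up to this error in total variation, Lemma B.2 applies. Since $V_\theta(\text{hub})=2^{-D}\delta p^{-1}\sum_j\theta_j$, we may take $\Delta=2^{-D}\delta k/(4p)$.

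It remains to bound the standard error. Let $\nu_j=q$ for $j\in A$ and $\nu_j=4000pq$ otherwise. Each use of action 1 at $(j,i)$ leads to a draw from stream $j$, before the next return to the hub, with conditional probability at most $8^{-(D-i)}$. Apply a Chernoff bound for each $(j,i)$ and each of the two possible values of $\nu_j$. With probability at least $1-2pDe^{-q/6}$,
$$n_{(j,i)}\ge8^{D-i}\nu_j/2\quad\text{for all }j,i.$$
On this event the hub has at least $8^{D-1}q/2\ge4^Dp^2q/16$ visits with action 1. The sink is entered at least $2000p^2q$ times, so it has at least $p^2q$ such visits with probability $1-o(1)$.

The occupancies from the hub are $1$ at the hub, $2^{-i}/p$ at $(j,i)$, and $2^{-D}$ at the sink. Hence
$$\mathrm{se}^2\le C\sum_{j,i}\frac{4^{-i}}{p^2\,8^{D-i}\nu_j}+\frac{C4^{-D}}{p^2q}\le C\Big(\frac{2^{-D}\delta}p\Big)^2k.$$
So, for some $\theta$, the error exceeds $c\sqrt k\,\mathrm{se}$ with probability at least $0.14-o(1)$. Finally, $\sqrt k\asymp(K/\log K)^{1/4}$. □

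### C.5 Proof of Proposition 4.2

Let $b=100p$, $\delta=1/(1000p)$ and $q=\lceil\delta^{-2}/4000\rceil$. Let the entries of $\beta$ be integers in $[-b-1,b+1]$. Apply Lemma B.1 to the leaves with $k=p$ and $I=\lceil10e^{2p}\rceil$. Then $A$ contains all the leaves, and $\theta'$ is the sign vector that the rule outputs. The leaves are not sampled again.

In cell $(j,e)$, take $q$ draws from $x_{je}$ if $\theta'_j=e$, and $q$ draws from $y_{je}$ otherwise. Sample the sink $pq$ times. Sample each hub at least $pq$ times, and continue until no successor has empirical frequency above $2/p$.

From either hub, the empirical occupancy is then at most $1/p$ on each leaf and each cell $(j,e)$, and at most $2$ elsewhere. The residuals are bounded by $4$. Hence
$$\widehat{\mathrm{se}}^2\le C/(pq)\le C\delta^2/p.$$

Define
$$\beta'_{je}=\beta_{je}+\tfrac12(\theta'_j-\theta_j)\,\mathbf 1\{\theta'_j=e\}.$$
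In each cell $(j,e)$, the state that is sampled has the same mean reward under $(\theta,\beta)$ and $(\theta',\beta')$. Given $\mathcal D$, the other observations thus have the same law under both parameters. However, $V(h_e)=\delta(2p)^{-1}\sum_j\beta_{je}$. On $E$, the difference $V(h_+)-V(h_-)$ changes by
$$\frac\delta{2p}\,\#\{j:\theta'_j\ne\theta_j\}\ge\frac\delta8.$$

Let $h(\theta,\beta,\mathcal D)$ be the conditional probability of an error of at least $\delta/32$ at some hub, and let $\alpha^*$ be the largest unconditional probability of that error. For $\beta\in[-b,b]^{2p}$, we have
$$h(\theta,\beta,\mathcal D)+h(\theta',\beta',\mathcal D)\ge1\quad\text{on }E.$$
Average this inequality over the integer points of $[-b,b]^{2p}$. For fixed $(\theta,\mathcal D)$, the map $\beta\mapsto\beta'$ is a translation into $[-b-1,b+1]^{2p}$. The larger box has at most $\{(2b+3)/(2b+1)\}^{2p}\le1.03$ times as many integer points. The average of the second term is therefore at most $1.03\,\bar h(\theta',\mathcal D)$, where $\bar h$ is the average of $h$ over the larger box.

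Integrating over $E$ and applying (S.10) to $\bar h$ gives $0.21\le\alpha^*+1.03\,\alpha^*/2$, so $\alpha^*>1/8$. Since $\delta/32\ge c\sqrt K\,\widehat{\mathrm{se}}$, the proposition follows. □
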